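# Regularized Passive-Aggressive Learning: Exact Thresholds and Tight Mistake Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The activity predictor of Shen et al. is trained by a mistake-driven Passive-Aggressive algorithm with aggressiveness $C$ and weight penalty $\alpha$. Their mistake bound covers comparators of sufficiently small norm, and its noise term grows linearly with $C$. This paper determines the worst case of the algorithm. Let $U$ bound the product of the comparator norm and the data radius, and let $L$ bound the comparator's total squared hinge loss. For $\alpha>0$, the worst-case number of mistakes is finite exactly when $U^2<2+2/\alpha$, whatever the value of $C$. Below this threshold we compute it exactly for $L=0$. For $\alpha\le1$ and $U\ge\sqrt2$ we determine it up to absolute constant factors, simultaneously in all parameters. In this range, for fixed $L\ge1$, it grows like $\ln C$ with the penalty and like $\sqrt C$ without it. The lower bounds hold in every dimension $n\ge3$, with ties counted as mistakes.

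**Author Keywords:** Online learning, mistake bounds, regularization, lower bounds

**General Terms:** Algorithms, Theory.

## INTRODUCTION

A learner inside a user interface should repair an error as soon as the user points it out. The Passive-Aggressive (PA) algorithm [2] does this by taking a step large enough to fit the offending example, up to a slack controlled by a parameter $C$. When the feedback is wrong, such a step can do lasting harm. Shen et al. [11] therefore added a penalty $\frac\alpha2\|\Lambda\|^2$ on the weight vector, so that each update also shrinks the old weights. They proved a mistake bound for the resulting algorithm, under a condition that ties the comparator norm to $\alpha$ and $C$. Shen and Dietterich [10] went on to prove error bounds for a family of regularized online learners.

Shrinking also appears in NORMA [5], the Forgetron [3] and the Shifting Perceptron [1]. The closest analysis for separable data is by Panagiotakopoulos and Tsampouka [9]. They bound the number of updates of a margin Perceptron with a constant step and constant shrinking. For non-separable data without shrinking, the Perceptron has the bound of Freund and Schapire [4] (see also [6]), and PA has the bounds of [2, 8].

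These analyses give upper bounds, and we know of no earlier matching lower bound for regularized PA. Four questions therefore remain:

- **Range:** For which comparators is there any mistake bound?
- **Separable data:** How many mistakes can occur when the feedback is perfect?
- **Noise:** How many mistakes can a unit of comparator loss cause?
- **Value of the penalty:** Does the penalty help in the worst case? The bound of [11] never falls below half of its value at $\alpha=0$.

This paper answers the first two questions exactly. For $\alpha\le1$, and comparators that are not very short, it answers the other two up to absolute constant factors.

## THE ALGORITHM AND ITS UPDATES

### Setting and Notation

The algorithm starts from $\Lambda_0=0$. In round $t$ it receives $\mathbf Z_t\in\mathbb R^n$ with $\|\mathbf Z_t\|\le R$. In [11], $\mathbf Z_t$ is the difference between the features of the correct prediction and those of the best incorrect one. In binary classification it is the instance times its label. A round is a mistake if $\Lambda_t\cdot\mathbf Z_t\le0$. The weights change only on mistakes, by the rule

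$$
\Lambda_{t+1}=\frac{\Lambda_t+\tau_t\mathbf Z_t}{1+\alpha},\qquad
\tau_t=\frac{1+\alpha-\Lambda_t\cdot\mathbf Z_t}{\|\mathbf Z_t\|^2+\frac{1+\alpha}{2C}}. \tag{1}
$$

Fix $n\ge3$. Let $M$ be the supremum of the number of mistakes over all finite sequences for which some comparator $\mathbf u$ satisfies

$$
R\|\mathbf u\|\le U,\qquad \sum_t\max\{0,1-\mathbf u\cdot\mathbf Z_t\}^2\le L .
$$

Our upper bounds hold in every dimension and for any treatment of ties. We write

$$
\rho=\frac1{1+\alpha},\qquad c=\frac{1+\alpha}{2CR^2},\qquad
\theta=U\sqrt{\frac{1-\rho}{2}},\qquad \epsilon=1-\theta^2. \tag{2}
$$

In this notation, Theorem 1 of [11] states that if $\alpha<1$ and $h>0$, then

$$
M\le\frac{U^2+L/c}{h},\qquad\text{where } h=\frac{1-\alpha^2}{1+c}-\frac{\alpha U^2}{2+\alpha}. \tag{3}
$$

Number the mistakes $k=1,\dots,m$. Let $z_k$ be the $k$th misclassified example divided by $R$. Let $w_k$ be $(1+c)R$ times the weight vector after that update, and let $u=R\mathbf u$. Put $r_k=\|z_k\|^2\le1$ and $\ell_k=\max\{0,1-u\cdot z_k\}$. Then $w_0=0$, $w_{k-1}\cdot z_k\le0$, and (1) becomes

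$$
w_k=\rho w_{k-1}+x_kz_k,\qquad x_k=\frac{1+c-\rho\,w_{k-1}\cdot z_k}{r_k+c}. \tag{4}
$$

We follow $a_k=u\cdot w_k$ and $N_k=\|w_k\|^2$, and define $G_k$ and $F_k$ by

$$
a_k=\rho a_{k-1}+G_k,\qquad N_k=\rho^2N_{k-1}+F_k. \tag{5}
$$

Thus $G_k=x_k\,u\cdot z_k\ge x_k(1-\ell_k)$. The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ means that this holds in both directions. All proofs are in the Appendix.

### Two Properties of an Update

The first property says that a large step size adds comparatively little to the norm.

**LEMMA 1.** *Every update has $x_k\ge1$ and*

*(a) $F_k\le x_k-c\,x_k(x_k-1)$,*

*(b) $F_k=2(1+c)x_k-(r_k+2c)x_k^2$,*

*(c) $x_k^2-F_k\ge(1+2c)(x_k-1)^2$.*

Novikoff's argument [7] applies the Cauchy–Schwarz inequality to $u$ and $w_k$. We apply it to a family of vectors that includes $w_{k-1}+w_k$. This also captures the fact that $z_k$ must be misclassified by $w_{k-1}$ while still being scored well by $u$.

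**LEMMA 2.** *(a) For every $\lambda\ge\rho$, we have $\lambda a_{k-1}+G_k\le U\sqrt{\lambda^2N_{k-1}+F_k}$.*

*(b) For $\eta>0$, let $\Phi_k=\frac{1+\rho}2(2a_k-\eta N_k)$. Then*
$$\Phi_k\le\frac{U^2-\theta^2}{\eta},\qquad \Phi_k-\Phi_{k-1}\ge2G_k-\eta F_k-\frac{\theta^2}\eta .$$

The potential $\Phi_k$ is an affine function of $\|\eta w_k-u\|^2$. It is the squared distance used in [2, 11], with a free scale $\eta$.

## MISTAKE BOUNDS

### An Explicit Bound

**THEOREM 1.** *Let $\alpha\ge0$. For every $\gamma\in(0,2c]$ with $(1+\gamma)\theta^2<1$,*

$$
M\le\frac{U^2-\theta^2+L/\gamma}{\frac1{1+\gamma}-\theta^2}. \tag{6}
$$

The choice $\gamma=c$ already implies (3), because $h\le\frac1{1+c}-\theta^2$. The parameter $\gamma$ belongs only to the analysis, like the slack parameter in [4], so it can be optimized afterwards. An admissible $\gamma$ exists whenever $\theta<1$.

### The Threshold and the Separable Case

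**THEOREM 2.** *Let $\alpha>0$. For all $C$ and $L$, the number $M$ is finite if and only if $\theta<1$, that is, $U^2<2+2/\alpha$. If $\theta<1$ and $L=0$, then*

$$
M=\left\lfloor\frac{\ln\big((1+\alpha U^2/2)/\epsilon\big)}{\ln(1+\alpha)}\right\rfloor . \tag{7}
$$

Neither the threshold nor (7) involves $C$. By contrast, the range in which (3) applies shrinks to nothing as $C\to0$.

The proofs of Theorems 1 and 2 also cover the shrinking Perceptron, for which $x_k=1$ and every $\gamma>0$ with $(1+\gamma)\theta^2<1$ is admissible. For that algorithm, the calculation in [9] with zero margin threshold gives a bound of the same logarithmic form for $U^2<1+2/\alpha$. Theorem 2 gives the true threshold and the exact count, and it allows the variable steps of (4).

### The Worst Case with Noisy Feedback

Our main result involves one further quantity, in which the last entry is $+\infty$ when $L\ge1$:

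$$
K=\min\left\{\frac1c,\ \frac U{\sqrt c},\ \frac{U^2}{\max\{0,1-\sqrt L\}}\right\}.
$$

**THEOREM 3.** *Let $0<\alpha\le1$, $U\ge\sqrt2$ and $\theta<1$. For all $C,R>0$ and $L\ge0$,*

$$
M\ \asymp\ \frac1\alpha\ln\frac1\epsilon\ +\ \frac{L}{\epsilon^2}\ +\ \frac L\alpha\ln\Big(1+\frac{\alpha K}{\epsilon}\Big). \tag{8}
$$

*For $\alpha=0$ and $U\ge\sqrt2$, we have $M\asymp U^2+L+LK$.*

The condition $U\ge\sqrt2$ is mild: by (7), it is what permits a second mistake on separable data.

The three terms of (8) have different causes. The first is the cost of learning from perfect feedback. The second comes from many examples that each miss the margin slightly. The third comes from isolated bad examples of small norm, each of which provokes a large step. Roughly speaking, $K$ further mistakes are needed to undo such a step, unless the shrinking erases it first.

Suppose that $L\ge1$ and $\theta^2\le1/2$. As $C$ increases, the number of mistakes per unit of loss is first of order $1$, then $CR^2$, then $UR\sqrt C$, and finally $\alpha^{-1}\ln(1+\alpha UR\sqrt C)$. The bound (3) remains linear in $C$.

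Theorem 3 also shows that the penalty helps. For $L\ge1$, $U\geq\sqrt2$ and $CR^2\ge U^2$,

$$
M\asymp LU^2\cdot\frac{R\sqrt C}{U}\ \text{ if }\alpha=0,\qquad
M\asymp LU^2\ln\Big(1+\frac{R\sqrt C}{U}\Big)\ \text{ if }\alpha=U^{-2}.
$$

### Leading Constants

For large $L$ and for large $C$ we can identify the constants as well.

**THEOREM 4.** *Let $0<\theta<1$.*

*(a) If $(1+2c)\theta\ge1$, then for every $L$,*
$$\left\lfloor\frac L{(1-\theta)^2}\right\rfloor\le M\le\frac L{(1-\theta)^2}+\frac{U^2-\theta^2}{\theta(1-\theta)}.$$

*(b) If $(1+2c)\theta<1$, let $\kappa=\dfrac{1+2c}{2c\,(1-(1+2c)\theta^2)}$. Then $\limsup_{L\to\infty}M/L\le\kappa$. Moreover, $\liminf_{L\to\infty}M/L$ tends to $\kappa$ as $\alpha\to0$ with $c$ and $\theta$ fixed.*

*(c) If $U\ge\sqrt2$, and $C\to\infty$ with $\alpha,R,U,L$ fixed, then*
$$M=\lfloor L\rfloor\,\frac{\ln C}{2\ln(1+\alpha)}+O(1).$$

Parts (a) and (b) say that the best coefficient of $L$ in (6) is exact in the first regime, and exact in the limit of small $\alpha$ in the second.

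## NUMERICAL COMPARISON

Table 1 evaluates the formulas at the settings $\alpha=0.001$ and $C=10$ of [11], with $R=1$. In the last two rows, Theorem 4(a) shows that the new coefficient of $L$ is exact.

**Table 1. Mistakes for $L=0$ and coefficients of $L$.**

| $U^2$ | Bound (3), $L=0$ | Exact value (7) | Coefficient in (3) | Best coefficient in (6) |
|---|---|---|---|---|
| 100 | 110 | 100 | 22.1 | 11.6 |
| 1,000 | 2,209 | 1,098 | 44.1 | 24.4 |
| 1,800 | 34,100 | 2,936 | 378.5 | 372.8 |
| 2,000 | none | 7,605 | none | $4.0\times10^6$ |

## CONCLUSION

We have found the exact range of comparators for which regularized PA has a mistake bound, and its exact worst case on separable data. For $\alpha\le1$ and $U\ge\sqrt2$, we have found its worst case on noisy data up to absolute constants, which we did not optimize. The penalty limits the comparators that can be learned. In return, it reduces the cost of a bad example from order $\sqrt C$ to order $\ln C$. The lower bounds range over all sequences allowed by the hypotheses of [11], and the features of a particular application may be more benign.

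## APPENDIX

### Proof of Lemma 1

PROOF. Drop the index and put $q=-\rho\,w_{k-1}\cdot z_k\ge0$. By (4), $x(r+c)=1+c+q$, so $x\ge1$. Expanding $\|w_k\|^2$ gives $F=x^2r-2xq$. Eliminating $r$ gives $F=x(1+c-cx-q)$, which implies (a). Eliminating $q$ gives (b).

By (a), $x^2-F\ge(1+c)x(x-1)$. This proves (c) when $cx\le1+2c$. Otherwise, (b) gives
$$x^2-F\ge(1+2c)(x-1)^2+2cx-(1+2c)\ge(1+2c)(x-1)^2.\qquad\square$$

### Proof of Lemma 2

PROOF. Let $v=\lambda w_{k-1}+x_kz_k$. Then $u\cdot v=\lambda a_{k-1}+G_k$ and
$$\|v\|^2=\lambda^2N_{k-1}+F_k+2(\lambda-\rho)x_k\,w_{k-1}\cdot z_k\le\lambda^2N_{k-1}+F_k.$$
Cauchy–Schwarz gives (a). With $\lambda=1+\rho$, the inequality $2u\cdot v-\eta\|v\|^2\le U^2/\eta$ gives

$$
2(1+\rho)a_{k-1}-\eta(1+\rho)^2N_{k-1}+2G_k-\eta F_k\le U^2/\eta. \tag{9}
$$

By (5),
$$\Phi_k-\Phi_{k-1}=\tfrac{1+\rho}2(2G_k-\eta F_k)-\tfrac{1-\rho}2\big[2(1+\rho)a_{k-1}-\eta(1+\rho)^2N_{k-1}\big].$$
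Bounding the bracket by (9) yields the increment bound. Finally, $2a_k-\eta N_k\le U^2/\eta$ and $\frac{1+\rho}2U^2=U^2-\theta^2$. □

### Proof of Theorem 1

PROOF. Take $\eta=1/(1+\gamma)$. We have $2x_k\ell_k\le(1-\eta)x_k^2+\ell_k^2/(1-\eta)$. Since $\gamma\le2c$, Lemma 1(c) gives $\eta(x_k^2-F_k)\ge(x_k-1)^2$. Therefore
$$2G_k-\eta F_k\ge2x_k-x_k^2+\eta(x_k^2-F_k)-\frac{\ell_k^2}{1-\eta}\ge1-\frac{1+\gamma}\gamma\ell_k^2.$$
Summing Lemma 2(b) from $\Phi_0=0$, we obtain
$$m\big(1-(1+\gamma)\theta^2\big)-\frac{1+\gamma}\gamma L\le(1+\gamma)(U^2-\theta^2),$$
which is (6). □

### Steps Available to the Adversary

In the lower bounds we fix $u$ with $\|u\|=U$. As in the usual lower bound for the Perceptron, we mostly present examples orthogonal to the current weights.

Let $s=a/\sqrt N$ for the current vector $w$, with $s=0$ if $w=0$. The projection of $u$ onto $w^\perp$ has squared length $U^2-s^2$, and $\dim w^\perp\ge2$. Hence, whenever
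$$0<r\le1\quad\text{and}\quad\mu^2\le r(U^2-s^2),$$
there is a $z\perp w$ with $\|z\|^2=r$ and $u\cdot z=\mu$. We call this an *$(r,\mu)$-step*. It is a mistake, and it has
$$x=\frac{1+c}{r+c},\qquad G=x\mu,\qquad F=x^2r.$$

A step with $\mu=0$ is always available. A *clean step* is a $(1,1)$-step. It has $G=F=1$ and no loss, and it is available whenever $s^2\le U^2-1$. If $U\ge\sqrt2$, it suffices that $|s|\le U/2$.

### Proof of Theorem 2

PROOF. Define the increasing sequence

$$
A_k=1+\frac{(1+\rho)(1-\rho^{k-1})}{(1-\rho)(1+\rho^{k-1})}=\frac2{1-\rho}\cdot\frac{1-\rho^k}{1+\rho^{k-1}}<\frac2{1-\rho}=\frac{U^2}{\theta^2}. \tag{10}
$$

We show that, for $m\ge1$, it is possible to force $m$ mistakes with $L=0$ exactly when $A_m\le U^2$.

After $k-1$ clean steps, (5) gives $s^2=A_k-1$. So $m$ clean steps are available if $A_m\le U^2$.

Conversely, suppose that $m$ mistakes occur with $L=0$. Then $G_k\ge x_k\ge F_k$. Take $\lambda=(1+\rho)/(1+\rho^{m-1})\in[\rho,2]$. Put $\omega_0=1$ and $\omega_j=\lambda\rho^{j-1}$ for $1\le j<m$. Summing geometric series gives $\sum\omega_j=\sum\omega_j^2=A_m$. Let $E=\sum\omega_j(x_{m-j}-1)\ge0$. Since $\omega_j\le2$, Lemma 2(a) and (5) give
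$$A_m+E\le\sum_j\omega_jG_{m-j}\le U\Big(\sum_j\omega_j^2F_{m-j}\Big)^{1/2}\le U\sqrt{A_m+2E}.$$
As $(A_m+E)^2\ge A_m(A_m+2E)$, we conclude that $A_m\le U^2$.

If $\theta\ge1$, then (10) shows that every $m$ is possible. If $\theta<1$, the condition $A_m\le U^2$ rearranges to $\epsilon\le\rho^m(1+\alpha U^2/2)$, which gives (7). Theorem 1 gives finiteness for every $L$ when $\theta<1$. □

### Proof of Theorem 3: Upper Bound

Write $H_1,H_2,H_3$ for the three terms of (8), and $H$ for their sum. Put $\mu_0=\max\{0,1-\sqrt L\}$. We often use $\ln(1+Ay)\le A\ln(1+y)$ for $A\ge1$ and $y\ge0$.

For $\eta\in(0,1]$, define the *damage* of update $k$ as
$$d_k=\max_{p,p'\in[4/5,\,6/5]}\big\{2p(1-G_k)+\eta p'(F_k-1)\big\}.$$
If $\theta^2\le\eta\le1$, then $2-\eta-\theta^2/\eta=\epsilon+(1-\eta)(1-\theta^2/\eta)\ge\epsilon$. Taking $p=p'=1$ in the definition, Lemma 2(b) then gives

$$
\Phi_k-\Phi_{k-1}\ge\epsilon-d_k. \tag{11}
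$$

**LEMMA 3.** *(a) If $\ell_k\le1/4$, then $d_k\le3\ell_k$.*

*(b) If $\eta=1$, then $d_k\le3\ell_k+2\ell_k^2/c$.*

*(c) If $c\le1/2$ and $r_k+c\ge1/b^2$ for some $b>0$, then $F_k\le9b^2/4$ and $d_k\le3+4U^2/\eta+6\eta b^2$.*

PROOF. By Lemma 1(a) and $G\ge x(1-\ell)$, the expression being maximized is at most
$$2p\ell+(x-1)(2p\ell-2p+\eta p')-\eta p'c(x-1)^2.$$
If $\ell\le1/4$, then $2p\ell-2p+\eta p'\le0$, which proves (a). For (b), use $p'\le2p$ and maximize over $x$ to obtain $2p\ell+p^2\ell^2/(p'c)$.

For (c), let $y=x\sqrt{r+c}$. Then $x\le by$ and $|G|\le Uy$. Lemma 1(b) gives $F\le3by-y^2\le9b^2/4$. The expression is therefore at most
$$2p+(2pU+3\eta p'b)y-\eta p'y^2\le2p+\frac{2p^2U^2}{\eta p'}+\frac92\eta p'b^2.\qquad\square$$

Call update $k$ *noisy* if $\ell_k>1/4$. There are at most $16L$ noisy updates.

**LEMMA 4.** *Under the hypotheses of Theorem 3, let $D=200K(1+\alpha K)$. There is a positive $\eta\in[\theta^2,1]$ such that $U^2/\eta\le U^2+16LK$ and, for all $k$,*
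$$d_k\le3\ell_k+D\ell_k^2\,\mathbf 1[k\text{ is noisy}].$$

PROOF. If $L\le1/16$ or $K=1/c$, take $\eta=1$ and apply Lemma 3(a,b).

Otherwise $L>1/16$ and $K=Ub<1/c$, where $b=\min\{c^{-1/2},U/\mu_0\}$. Either value of $b$ forces $c<1/U^2\le1/2$. Hence $b\ge U$ and $K\ge2$. Since $U\sqrt{r_k}\ge u\cdot z_k\ge1-\sqrt L$, every update has $r_k+c\ge1/b^2$.

Take $\eta=\max\{\theta^2,U/b\}$. Then $U^2/\eta\le K\le16LK$ and $\eta b^2\le K+\alpha K^2/2$. By Lemma 3(c), $d_k\le12K(1+\alpha K)$, which is at most $D\ell_k^2$ for a noisy update. Lemma 3(a) covers the other updates. □

We now fix this $\eta$ and prove that $m\lesssim H$.

**Case 1: $\theta^2\le1/2$ and $\alpha K\le3$.** Summing (11) gives
$$m/2\le U^2+16LK+3\sqrt{mL}+800LK,$$
so $m\lesssim U^2+L+LK$. This covers $\alpha=0$. For $\alpha>0$, we have $U^2\le4\theta^2/\alpha\le4H_1$, $L\le H_2$ and $LK\le3H_3$.

**Case 2: $\theta^2>1/2$ or $\alpha K>3$.** We first note that $1/\alpha\lesssim H$. If $\theta^2>1/2$, this follows from $H_1$. Otherwise $\alpha K>3$. Then $L>1/16$, since $L\le1/16$ would give $\alpha K\le\frac43\alpha U^2\le\frac83$. The claim now follows from $H_3$.

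We localize (9) with slowly varying exponential weights, a standard device in analysis. The aim is to show that every mistake lies close to some damage or to an end of the sequence.

Extend the run to all $k\in\mathbb Z$ by setting $w_k=0$ for $k\le0$ and $w_k=\rho w_{k-1}$ for $k>m$. The added indices have $G_k=F_k=0$ and $d_k\le3$, and (5) and (9) hold for them too. Define probability distributions on $\{0,1,2,\dots\}$ by $P_0=Q_0=\frac{1-\rho}2$ and
$$P_j=\tfrac{1-\rho}2(1+\rho)\rho^{j-1},\qquad Q_j=\tfrac{1-\rho}2(1+\rho)^2\rho^{2j-2}\qquad(j\ge1).$$
Multiplying (9) by $\frac{1-\rho}2$ and unrolling (5) gives $2(P*G)_k-\eta(Q*F)_k\le\theta^2/\eta$, where $*$ denotes convolution. Hence

$$
\epsilon\le2\big(P*(1-G)\big)_k+\eta\big(Q*(F-1)\big)_k\qquad(k\in\mathbb Z). \tag{12}
$$

Let $\beta=1-(1-\rho)/6$, so that $\alpha/12\le1-\beta\le\alpha/6$. Let $g_j=\frac{1-\beta}{1+\beta}\beta^{|j|}$, which is a probability distribution on $\mathbb Z$.

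For $i\ge1$, both $P$ and $Q$ put mass at most $\rho^{i-1}$ on $\{i,i+1,\dots\}$. So if $X$ has either distribution, comparison with a geometric variable gives
$$\mathbb E\,\beta^{-X}\le\frac{1-\rho}{\beta-\rho}=\frac65,$$
and Jensen's inequality gives $\mathbb E\,\beta^X\ge5/6$. Since $\beta^i\le g_{j-i}/g_j\le\beta^{-i}$ for $i\ge0$, both $(g*P)_j/g_j$ and $(g*Q)_j/g_j$ lie in $[4/5,6/5]$.

All sequences here are bounded, so we may convolve (12) with $g$. This gives $\epsilon\le\sum_ig_{k-i}d_i$. By Lemma 4, for $1\le k\le m$,

$$
\epsilon\le3\sum_{i\notin[1,m]}g_{k-i}\ +\ 3\sum_{i=1}^mg_{k-i}\ell_i\ +\ D\sum_{i\text{ noisy}}g_{k-i}\ell_i^2. \tag{13}
$$

One of the three terms is at least $\epsilon/3$. We count the indices $k$ for which each can be this large, using $\ln(1/\beta)\ge\alpha/12$.

*First term.* It is at most $3(\beta^k+\beta^{m+1-k})$. It therefore reaches $\epsilon/3$ for at most $\frac{24}\alpha\ln\frac{18}\epsilon$ indices.

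*Second term.* Convolution with $g$ does not increase the Euclidean norm, so the squares of these terms sum to at most $9L$. This accounts for at most $81L/\epsilon^2$ indices.

*Third term.* Put $e_i=\alpha D\ell_i^2/\epsilon$ for noisy $i$, and $e_i=0$ otherwise. As $g_j\le\frac\alpha6\beta^{|j|}$, we must have $\sum_i\beta^{|k-i|}e_i\ge2$. So either $y_k=\sum_{i\le k}\beta^{k-i}e_i$ or the corresponding sum over $i\ge k$ is at least $1$.

The quantity $\ln\max\{1,y_k\}$ starts at zero and is never negative. It rises by at most $\ln(1+e_k)$ at index $k$. It falls by $\ln(1/\beta)$ at each non-noisy $k$ with $y_k\ge1$. For noisy $i$ we have $16\ell_i^2\ge1$, so $\ln(1+e_i)\le16\ell_i^2\ln(1+\alpha D/\epsilon)$. Hence $y_k\ge1$ for at most
$$16L\Big(1+\frac{12}\alpha\ln\big(1+\alpha D/\epsilon\big)\Big)$$
indices. The sum over $i\ge k$ obeys the same bound, by reversing time.

Finally, $1+\alpha D/\epsilon\le(1+100\alpha K/\epsilon)^2$. Adding the three counts gives $m\lesssim1/\alpha+H\lesssim H$. □

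### Proof of Theorem 3: Lower Bound

PROOF. Assume first that $\alpha>0$. We have $M\ge1$, and (7) gives $M\ge\lfloor H_1\rfloor$.

By Theorem 2, there is an infinite sequence of clean steps for a comparator $u_*$ of norm $U/\theta$. The vector $\theta u_*$ has norm $U$ and hinge loss $1-\theta$ on each of these examples. Hence

$$
M\ge\lfloor L/(1-\theta)^2\rfloor\ge\lfloor H_2\rfloor. \tag{14}
$$

It remains to show that $M\gtrsim H_3$. If $K\le16$, then $H_3\le16H_2$. So assume $K>16$, which implies $c<1/16$.

Let $S(j)=\sum_{i=1}^j\rho^{-i}$. Starting from $(a,N)$, a run of $j$ clean steps leads to inner product $\rho^j(a+S(j))$ and to norm at least $\rho^j\sqrt N$. The largest $J\ge0$ with $S(J)\le y$ satisfies

$$
J+1\ge\alpha^{-1}\ln(1+\alpha y/2). \tag{15}
$$

**Construction A, for $L<4$.** Begin with an $(r,\mu_0)$-step, where $r=\max\{c,16\mu_0^2/U^2\}$. We have $r\le1$ because $K>16$, and the step is available because $\mu_0^2\le rU^2$. Its squared loss is at most $L$. Afterwards,
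$$0\le s=\mu_0/\sqrt r\le U/4,\qquad \|w_1\|\ge\frac1{2\sqrt r}\ge\frac K{8U}.$$
After $j$ further clean steps, $0\le s\le U/4+8U\,S(j)/K$. Clean steps thus remain available while $S(j)\le K/32$. By (15), $M\gtrsim\alpha^{-1}\ln(1+\alpha K)$. This suffices, since $H_3\le4\alpha^{-1}\ln(1+\alpha K)+4H_1$.

**Construction B, for $L\ge4$ and $\theta^2\le1/2$.** Let $J$ be largest with $S(J)\le K/4$, and put $x=(1+c)/(2c)$. From any state with $a=0$, make a $(c,\mu)$-step with $\mu=-S(J)/x$. Since
$$|\mu|\le cK/2\le\min\{1/2,\ U\sqrt c/2\},$$
this step is available and its squared loss is below $4$. It leaves $a=-S(J)$ and $\|w\|\ge x\sqrt c$.

During the next $J$ clean steps, $|s|\le S(J)/(x\sqrt c)\le U/2$, so they are all available. They return $a$ to zero. Repeating this block gives
$$M\ge\lfloor L/4\rfloor\,\alpha^{-1}\ln(1+\alpha K/8)\gtrsim H_3.$$

**Construction C, for $L\ge4$ and $\theta^2>1/2$.** We prove a bound that holds whenever $\alpha>0$, $c\le1/16$, $U\ge\sqrt2$ and $\theta<1$:

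$$
M\ge\lfloor L\rfloor J,\qquad J=\max\left\{1,\left\lfloor\frac{\ln\big(1+\alpha\theta^2/(5c\epsilon)\big)}{2\ln(1+\alpha)}\right\rfloor\right\}. \tag{16}
$$

For $L\ge4$ and $\theta^2>1/2$, this gives $M\gtrsim H_3$, because $1/c\ge K$.

Repeat a block consisting of one $(c,0)$-step and $J-1$ clean steps. Each block has squared loss $1$. We need only check that the clean steps are available when $J\ge2$.

The first step of a block has $G=0$ and $F=1+B$, where $B=(1-c)^2/(4c)\ge1/(5c)$. Put $\zeta=B/\sum_{j=0}^{J-1}\rho^{-2j}$. The choice of $J$ makes this denominator at most $\theta^2/(10c\epsilon)$, so $\zeta\ge2\epsilon/\theta^2$. A block starting at $i_0\le k$ contributes to $N_k$ the extra amount
$$B\rho^{2(k-i_0)}=\zeta\sum_{i=i_0}^{i_0+J-1}\rho^{2(k-i)}.$$
Consequently $N_k\ge(1+\zeta)\sum_{i=1}^k\rho^{2(k-i)}$, while $0\le a_k\le\sum_{i=1}^k\rho^{k-i}$. By (10),
$$s^2\le\frac{A_{k+1}-1}{1+\zeta}\le\frac{U^2/\theta^2-1}{1+2\epsilon/\theta^2}\le U^2-1.$$
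The last inequality uses $2(U^2-1)\ge U^2$. This proves (16).

**The case $\alpha=0$.** Here $s^2=k$ after $k$ clean steps, so $M\ge\lfloor U^2\rfloor$. Steps with $\mu=0$ give $M\ge\lfloor L\rfloor$, which also settles the term $LK$ when $K\le16$. For $K>16$, Constructions A and B apply with $S(j)=j$ and give $M\gtrsim LK$. □

### Proof of Theorem 4

PROOF. **(a)** Combine (14) with Theorem 1 for $\gamma=1/\theta-1$.

**(b)** The upper bound is Theorem 1 with $\gamma=2c$. For the lower bound, keep this $\gamma$ and put $\eta=1/(1+\gamma)>\theta$. For $x\ge1$, consider an example with

$$
\|z\|^2=1/x,\qquad w\cdot z=-c(x-1)/\rho,\qquad u\cdot z=1-(1-\eta)x. \tag{17}
$$

It is a mistake. By (4) its step size is $x$, and it has
$$F=(1+\gamma)x-\gamma x^2,\qquad G=\eta F,\qquad \ell=(1-\eta)x.$$

Choose $f\in(0,\theta^2/\eta^2)$. Form a block of $J$ such examples with $x=1$, followed by one with $x=\sqrt{(1-f)J/\gamma}$. As $J\to\infty$, the block average of $x$ tends to $1$, and that of $x^2$ tends to $1+(1-f)/\gamma$. So the average $\bar F$ of $F$ tends to $f$, and the average of $\ell^2$ tends to $\gamma(\eta-\eta^2f)$. The latter approaches $1/\kappa$ as $f\uparrow\theta^2/\eta^2$.

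We may therefore fix a block, independently of $\alpha$, with $0<\bar F<\theta^2/\eta^2<1$ and with average squared loss arbitrarily close to $1/\kappa$. It remains to show that, for small $\alpha$, this block can be repeated forever after a finite prefix.

As the prefix, use $(1,0)$-steps until $N\ge\bar F/(1-\rho^2)$. This takes finitely many steps and leaves $a=0$. Within the repeated blocks, the partial sums of $F_k-\bar F$ are bounded. Summation by parts in (5) therefore gives
$$N\ge\frac{\bar F}{1-\rho^2}-O(1),\qquad|a|\le\frac{\eta\bar F}{1-\rho}+O(1),$$
uniformly in time and in $\alpha$. As $\alpha\to0$, we have, uniformly in time, $N\to\infty$, $|a|/N=O(1)$ and
$$a^2/N\le(1+o(1))\,\frac{\eta^2\bar F}{\theta^2}\,U^2.$$
Since $U\to\infty$, it follows that $U^2-a^2/N\to\infty$.

The shortest $z$ with $w\cdot z=\pi$ and $u\cdot z=\mu$ has squared length
$$\frac{\pi^2}N+\frac{(\mu-\pi a/N)^2}{U^2-a^2/N}.$$
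For the bounded values of $\pi$ and $\mu$ required by (17), this tends to zero uniformly. For small $\alpha$, we can then add a component orthogonal to both $u$ and $w$ to reach $\|z\|^2=1/x$. By induction, every step is available.

**(c)** The lower bound is (16), since $\ln(1/c)=\ln C+O(1)$.

For the upper bound, assume $c\le1/2$ and take $\eta=1$. Choose $\ell_0\in(0,1)$ with $(\lfloor L\rfloor+1)\ell_0^2>L$. Call an update an *outlier* if $\ell_k\ge\ell_0$. There are at most $\lfloor L\rfloor$ outliers.

Lemma 3(c) with $b=c^{-1/2}$ gives $F_k\le9/(4c)$ for every update, so $N_k=O(1/c)$. Every non-outlier has $r_k\ge(1-\ell_0)^2/U^2$. For these updates, Lemma 3(a,c) gives $F_k\le O(1)$ and $d_k\le3\ell_k+O(\ell_k^2)$.

Consider a maximal run of non-outliers. After its first
$$j_0=\left\lceil\frac{\ln(1/c)}{2\ln(1+\alpha)}\right\rceil$$
updates, $N=O(1)$ and hence $\Phi\ge-O(1)$. If $m'$ updates remain in the run, summing (11) gives $\epsilon m'\le O(1)+3\sqrt{m'L}+O(L)$, so $m'=O(1)$. The run before the first outlier starts at $w=0$, so the same argument bounds its whole length by $O(1)$. Therefore $m\le\lfloor L\rfloor j_0+O(1)$. □
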